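\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Clip, Then Switch: Matching Bounds on the Cost of Safeguarding an Optimal but Uncertified Linear Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertified linear controller cannot destabilize a linear plant if the applied input is kept within distance $M$ of the input of a stabilizing fallback controller. Lu and Mo enforce this constraint by switching. For a stabilizing primary gain and a long enough fixed dwell time, they bound the loss in linear-quadratic cost by $O(e^{-cM^2})$ for Gaussian noise and by $O(1/M)$ for noise with four moments. We give a model-free strategy that clips the input and switches only when the clipped energy exhausts a budget. If the primary gain is optimal, the dwell time is large enough, and $M$ exceeds the dwell time multiplied by the noise level, then its loss is within a constant factor of the least loss of any controller obeying the constraint, even one that knows the plant. This holds for every i.i.d.\ zero-mean noise with finite positive definite covariance, and the factor does not depend on the noise law. For Gaussian noise we find the exact asymptotics of this least loss as $M\to\infty$, and show that every rule which merely switches between the two gains loses more by a factor of order at least $M^4$. For any stabilizing primary gain and noise with $p\ge2$ moments, the loss is $o(M^{2-p})$, and this exponent cannot be improved in general.
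\end{abstract}

\section{Introduction}

A feedback gain $K_1$ computed from noisy data may be nearly optimal, yet the operator usually cannot verify that it stabilizes the plant. When a conservative stabilizing gain $K_0$ is available, it can serve as a safeguard. Lu and Mo~\cite{LM} studied this idea for Linear-Quadratic Regulation (LQR). Their \emph{threshold rule} uses $K_1$ until $\|(K_1-K_0)x\|$ reaches $M$, and then uses $K_0$ for $t$ steps. It enforces
\begin{equation}
\|u_k-K_0x_k\|\le M\quad\text{for all }k, \label{eq:safe}
\end{equation}
which alone implies a cost bound independent of $K_1$. Their main theorem concerns the price of this protection. For stabilizing $K_1$ and large enough $M,t$, the cost increases by $O(t^{1/4}e^{-cM^2})$ under Gaussian noise, and by $O(t^{1/4}/M)$ under a fourth-moment assumption.

These are upper bounds for one rule. They leave open how much loss the constraint~\eqref{eq:safe} really forces, and whether a safeguard without a plant model can come close to that minimum. This paper answers both questions. Let $X$ be the stationary state under $u=K_1x$, and define the mean squared overshoot
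\[
\Psi_2(M)=\E\big(\|(K_1-K_0)X\|-M\big)_+^2 .
\]
We propose a strategy that enforces~\eqref{eq:safe} and needs no more information than the threshold rule. The upper bounds below assume that $K_1$ is stabilizing and that $t_0\le t\le M/\omega$. Here $\omega$ is the root mean square of the noise, and $t_0$ does not depend on the noise. The model-free choice $t=\lceil\sqrt M\rceil$ meets this condition for all large $M$. The main results are as follows.
\begin{enumerate}
\item When $K_1$ is the optimal gain $K^*$, the loss of our strategy is at most a constant times $\Psi_2(M)$, and the loss of \emph{every} controller satisfying~\eqref{eq:safe} is at least a constant times $\Psi_2(M)$. Only two noise moments are needed, and neither constant depends on the noise law. For any stabilizing $K_1$, the same two bounds hold for the mean of $\|u_k-K_1x_k\|^2$.
\item For any stabilizing $K_1$ and noise with $p\ge2$ moments, the loss is $o(M^{2-p})$. The exponent is sharp.
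\item For Gaussian noise and $K_1=K^*\ne K_0$, the least possible loss is asymptotic to an explicit constant times $M^{r-4}e^{-M^2/(2\sigma^2)}$. Here $\sigma^2$ is the largest eigenvalue of the covariance of $(K_1-K_0)X$, and $r$ is its multiplicity. Our strategy attains this order. It also attains the constant if there is one input, or if it clips in a suitable plant-dependent metric.
\item In the same setting, every rule that satisfies~\eqref{eq:safe} by choosing between $K_0x$ and $K_1x$ loses at least of order $M^{r}e^{-M^2/(2\sigma^2)}$, and this is the exact order for the threshold rule. A sharper analysis of~\cite{LM} alone therefore cannot reach the optimum.
\end{enumerate}
Table~\ref{tab:rates} collects the rates.

\begin{table}[!htbp]
\centering
\caption{Performance loss as $M\to\infty$. The last three rows assume $t_0\le t\le M/\omega$ and $K_1\neq K_0$. One has $1/(2\sigma^2)>8c$.}
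\label{tab:rates}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
 & Gaussian noise & Four moments\\
\hline
Threshold rule, stabilizing $K_1$, bound of~\cite{LM} & $O(t^{1/4}e^{-cM^2})$ & $O(t^{1/4}M^{-1})$\\
Threshold rule, stabilizing $K_1$, this paper & $O(M^{r}e^{-M^2/(2\sigma^2)})$ & $o(M^{-2})$\\
Algorithm~\ref{alg:main}, stabilizing $K_1$ & $O(M^{r-2}e^{-M^2/(2\sigma^2)})$ & $o(M^{-2})$\\
Algorithm~\ref{alg:main} and the optimum under~\eqref{eq:safe}, $K_1=K^*$ & $\Theta(M^{r-4}e^{-M^2/(2\sigma^2)})$ & $\Theta(\Psi_2(M))$\\
\hline
\end{tabular}
\end{table}

\subsection*{Related Works}

\paragraph*{Switched control systems}
Wintz, Sanfelice and Hespanha~\cite{Wintz} switch between certified and uncertified controllers while preserving stability. The closest works to ours are~\cite{LM}, its conference version~\cite{LMcdc}, and its extension to partial observation~\cite{LMpo}. All three prove Gaussian bounds of the form $O(t^{1/4}e^{-cM^2})$. We know of no earlier lower bound for this problem. The setting, the dwell-time counter and the comparison with the unswitched trajectory are taken from~\cite{LM}. Discounted monitoring signals are standard in supervisory control~\cite{Morse}. Postponing an expensive action until small expenses add up to its price is the rent-or-buy principle of online algorithms~\cite{Karlin}.

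\paragraph*{Adaptive LQR}
Fallback mechanisms support the almost sure guarantees for adaptive LQR in~\cite{WangJanson,LMregret}. Recent work gives finite-time or regret guarantees for learning with candidate controllers~\cite{Sun}, with switching~\cite{Chekan}, and with constraints~\cite{Hutchinson}. Those results measure the cost of learning. Here the gains are fixed, and we measure the stationary cost of the safeguard.

\paragraph*{Nonlinear controller for LQR}
Constraint~\eqref{eq:safe} is an input saturation for the plant pre-stabilized by $K_0$. Stochastic LQR with saturation has been approached by stochastic linearization~\cite{Gokcek} and by predictive control~\cite{Chatterjee}. Bounding the effect of saturation by the overshoot of the \emph{unconstrained} input is the goal of the $\mathcal L_2$ anti-windup design of Teel and Kapoor~\cite{TeelKapoor}, whose compensator contains a copy of the plant. Our upper bound is a stochastic guarantee of this type that uses no model. We retain a fallback mode because a saturated loop can oscillate even when the associated linear loops are stable~\cite{Heath}.

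\subsection*{Outline}

Section~\ref{sec:problem} states the problem and the strategy. Section~\ref{sec:theory} proves upper and lower bounds for general noise. Section~\ref{sec:gauss} derives the Gaussian asymptotics, Section~\ref{sec:hard} treats rules that only switch, and Section~\ref{sec:conclusion} concludes. Supporting results are proved in the appendices.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, $\|x\|_P^2=x^TPx$, and $a_+=\max\{a,0\}$. The indicator of an event $E$ is $\one_E$. For a random sequence $\{a_k\}$, let
\[
\av{a}_T=\frac1T\sum_{k=0}^{T-1}\E a_k .
\]
The subscript is omitted in statements valid for every $T\ge1$. All signals are zero at negative times. The symbols $O,o,\Theta,\sim$ refer to $M\to\infty$ with the plant, gains, weights and noise law fixed. They are uniform in $k$, $T$, the permitted dwell times and the controller.

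\section{Problem Formulation and Proposed Switching Strategy}\label{sec:problem}

The plant and the cost are
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad J=\limsup_{T\to\infty}\av{\|x\|_Q^2+\|u\|_R^2}_T, \label{eq:plant}
\end{equation}
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $x_0=0$ and $Q,R\succ0$. The noise is i.i.d.\ with mean zero and covariance $W\succ0$, and we put $\omega=\sqrt{\tr W}$. Controllers are causal and may use randomness independent of the noise. Thus $x_k$ and $u_k$ are measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by that randomness and $w_0,\dots,w_{k-1}$. The optimal LQR gain and cost are $K^*$ and $J^*$.

The operator knows a primary gain $K_1$ and a fallback gain $K_0$, but not $A$ or $B$. Set
\[
A_i=A+BK_i,\qquad \Delta=K_1-K_0,\qquad y_k=\Delta x_k,\qquad v_k=u_k-K_1x_k .
\]
We always assume $\rho(A_0)<1$. We call $v_k$ the \emph{intervention}. A controller is \emph{$M$-safe} if it satisfies~\eqref{eq:safe} almost surely, that is, if $\|y_k+v_k\|\le M$. Our benchmark $J_M^*$ is the infimum of $J$ over all $M$-safe controllers, including those designed with knowledge of $A$, $B$ and the noise law.

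Fix any $m\times m$ matrix $H\succ0$, for instance $H=I$. Let $\Pi(y)$ minimize $\|z-y\|_H$ over $\|z\|\le M$. Comparison with the radial projection gives
\begin{equation}
\|\Pi(y)-y\|\le(\|H\|\|H^{-1}\|)^{1/2}(\|y\|-M)_+ . \label{eq:proj}
\end{equation}
Algorithm~\ref{alg:main} normally applies $K_0x+\Pi(\Delta x)$, which equals $K_1x$ whenever that input is allowed. It keeps a discounted sum $s$ of squared overshoots, and it falls back to $K_0$ for $t$ steps when $s$ reaches $M^2$. A fallback period costs about $M^2$, so it is started only after clipping has already cost a comparable amount.

\begin{algorithm}[!htbp]
\caption{One step of the proposed strategy (initially $\xi=0$, $s=0$)}
\label{alg:main}
\begin{algorithmic}[1]
\Require State $x$, gains $K_0,K_1$, counter $\xi$, energy $s$, threshold $M$, dwell time $t$
\Ensure Input $u$, updated $\xi$ and $s$
\If{$\xi>0$}
  \State $u\gets K_0x$
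\Else
  \State $s\gets(1-1/t)s+(\|\Delta x\|-M)_+^2$
  \If{$s\ge M^2$} \label{ln:test}
    \State $\xi\gets t$, $s\gets0$, $u\gets K_0x$ \label{ln:trigger}
  \Else
    \State $u\gets K_0x+\Pi(\Delta x)$ \label{ln:normal}
  \EndIf
\EndIf
\State $\xi\gets\max\{\xi-1,0\}$
\end{algorithmic}
\end{algorithm}

A step is \emph{normal} if line~\ref{ln:normal} is executed, and is a \emph{fallback step} otherwise. A fallback step that executes line~\ref{ln:trigger} is a \emph{trigger}. We write $\one^{\rm f}_k$ and $\tau_k$ for the indicators of a fallback step and of a trigger. The threshold rule of~\cite{LM} is obtained by replacing the test in line~\ref{ln:test} by $\|\Delta x\|\ge M$. Both rules are $M$-safe.

A constant is \emph{structural} if it depends only on $A,B,K_0,K_1,Q,R,H$. In particular it does not depend on $M$, $t$, $T$ or the noise law. The letter $C$ denotes a structural constant whose value may change between occurrences.

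\section{Main Theoretical Results}\label{sec:theory}

This section needs no assumption on the noise beyond those of Section~\ref{sec:problem}, except where stated.

\subsection{Upper Bound on the LQ Cost}

We first check that clipping gives up none of the safety guarantee. Let $Q_0=Q+K_0^TRK_0$, let $P_0=Q_0+A_0^TP_0A_0$, and choose $\rho_0\in(0,1)$ with $A_0^TP_0A_0\preceq\rho_0P_0$. The following is a minor sharpening of~\cite[Theorem~2]{LM}.

\begin{theorem}\label{thm:safe}
Whether or not $K_1$ is stabilizing, every $M$-safe controller satisfies, for all $k$,
\[
\E\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\le\Big[\sqrt{\tr(WP_0)}+\Big(\frac{\|B\|\|P_0\|^{1/2}}{1-\sqrt{\rho_0}}+\|R\|^{1/2}\Big)M\Big]^2 .
\]
The same bound therefore holds for $J$.
\end{theorem}

\begin{proof}
With $z_k=u_k-K_0x_k$,
\begin{equation}
x_k=\sum_{j<k}A_0^{k-1-j}w_j+\sum_{j<k}A_0^{k-1-j}Bz_j . \label{eq:superpose}
\end{equation}
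The first sum has mean squared $Q_0$-norm at most $\tr(WP_0)$. The second has $P_0$-norm, and hence $Q_0$-norm, at most $M\|B\|\|P_0\|^{1/2}/(1-\sqrt{\rho_0})$. The square root of the stage cost is at most $\|x_k\|_{Q_0}+\|R\|^{1/2}M$. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Upper Bound on the Performance Loss}

From now on $\rho(A_1)<1$. Define
\[
P_1=Q+K_1^TRK_1+A_1^TP_1A_1,\qquad S=R+B^TP_1B,\qquad G=RK_1+B^TP_1A_1 .
\]
The cost of $u=K_1x$ is $J^{K_1}=\tr(WP_1)$. The Riccati equation shows that $G=0$ when $K_1=K^*$.

Let $\check x_{k+1}=A_1\check x_k+w_k$, $\check x_0=0$, be the trajectory without a safeguard, and put
\[
e_k=x_k-\check x_k,\qquad \check y_k=\Delta\check x_k,\qquad \delta_k=(\|\check y_k\|-M)_+ .
\]
The stationary law of $\check x_k$ is that of $X=\sum_{j\ge0}A_1^jw_j$. Our bounds are expressed through
\[
\Psi_q(M)=\E(\|\Delta X\|-M)_+^q,\qquad \Phi(L)=\E(\|X\|-L)_+^2 .
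\]
We abbreviate $\Psi_q(M)$ to $\Psi_q$. The next lemma reduces the loss to moments of the intervention. Identity~\eqref{eq:identity} is the usual cost-difference formula of LQR; see, e.g.,~\cite{Fazel}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item For convex $\varphi:\mathbb R^n\to[0,\infty)$, both $\E\varphi(\check x_k)$ and $\E\varphi(A_1^kw_0)$ are at most $\E\varphi(X)$, and $\E\varphi(\check x_k)\to\E\varphi(X)$ as $k\to\infty$.
\item Every $M$-safe controller satisfies $\av{\|e\|^q}\le C\av{\|v\|^q}$ for $q\in\{1,2,4\}$, and
\begin{equation}
J-J^{K_1}=\limsup_{T\to\infty}\av{\|v\|_S^2+2v^TGx}_T . \label{eq:identity}
\end{equation}
\item If, in addition, $\sup_T\av{\|v\|^q}_T\le E_q$ for $q=1,2$, then for every $L\ge0$,
\begin{equation}
|J-J^{K_1}|\le CE_2+2\|G\|\big(LE_1+\sqrt{E_2\Phi(L)}\big). \label{eq:transfer}
\end{equation}
\end{enumerate}
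\end{lemma}

The central step is to bound the intervention of Algorithm~\ref{alg:main} by the overshoot of $\check y_k$, a signal that the algorithm cannot observe.

\begin{theorem}\label{thm:moment}
Let $K_1$ be stabilizing. There are structural constants $t_0$ and $C$ such that, whenever
\begin{equation}
t_0\le t\le M/\omega, \label{eq:range}
\end{equation}
Algorithm~\ref{alg:main} satisfies, on every horizon,
\begin{equation}
\av{\|v\|^q}+M^q\av{\tau}\le C\Psi_q(M),\qquad q=1,2. \label{eq:moment}
\end{equation}
If the noise is Gaussian, it also satisfies
\begin{equation}
\av{\|v\|^4}+M^4\av{\tau}\le Ct\Psi_4(M). \label{eq:moment4}
\end{equation}
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:moment}, rests on one observation. After a fixed number $N$ of normal steps, an overshoot is possible only if one of the last $N$ disturbances was of size comparable to $M$ or larger. That event is rare and is independent of the earlier error $e_{k-N}$. Old errors therefore cause new overshoots with a small mean gain, however much the saturated loop may amplify them on individual paths.
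\end{remark}

We can now state the main theorem.

\begin{theorem}\label{thm:gap}
If $K_1$ is stabilizing and~\eqref{eq:range} holds, the cost of Algorithm~\ref{alg:main} satisfies
\[
|J-J^{K_1}|\le C\Psi_2(M)+C\|G\|\inf_{L\ge0}\Big\{L\Psi_1(M)+\sqrt{\Psi_2(M)\Phi(L)}\Big\}.
\]
In particular, $J-J^*\le C\Psi_2(M)$ when $K_1=K^*$.
\end{theorem}

\begin{proof}
By~\eqref{eq:moment}, inequality~\eqref{eq:transfer} applies with $E_q=C\Psi_q$. For $K_1=K^*$ we have $G=0$.
\end{proof}

\subsection{Lower Bound on the Performance Loss}

The converse holds for all thresholds and all $M$-safe controllers.

\begin{theorem}\label{thm:lower}
Let $K_1$ be stabilizing and let $g=1+\sum_{j\ge0}\|\Delta A_1^jB\|$. For every $M>0$, every $M$-safe controller satisfies
\[
\liminf_{T\to\infty}\av{\|v\|^q}_T\ge g^{-q}\Psi_q(M),\qquad q=1,2.
\]
If $K_1=K^*$, then $J_M^*-J^*\ge\lambda_{\min}(S)g^{-2}\Psi_2(M)$.
\end{theorem}

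\begin{proof}
We have $\check y_k=(y_k+v_k)-v_k-\Delta e_k$, where $\|y_k+v_k\|\le M$ and $e_k=\sum_{j\ge0}A_1^jBv_{k-1-j}$. Hence
\[
\delta_k\le\|v_k\|+\sum_{j\ge0}\|\Delta A_1^jB\|\,\|v_{k-1-j}\| .
\]
Minkowski's inequality gives $\av{\delta^q}\le g^q\av{\|v\|^q}$, and $\av{\delta^q}_T\to\Psi_q$ by Lemma~\ref{lem:basic}. The last claim follows from~\eqref{eq:identity} with $G=0$.
\end{proof}

Theorems~\ref{thm:gap} and~\ref{thm:lower} together show that knowing the plant and the noise law is worth at most a constant factor.

\begin{corollary}\label{cor:ratio}
If $K_1=K^*$ and~\eqref{eq:range} holds, then Algorithm~\ref{alg:main} satisfies
\[
J-J^*\le C\,(J_M^*-J^*),
\]
where $C$ is independent of $M$, $t$ and the noise law.
\end{corollary}

The two theorems also settle the rate under a moment assumption. For $p=4$, the next result should be compared with the rate $O(t^{1/4}/M)$ of~\cite[Corollary~11]{LM}.

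\begin{corollary}\label{cor:heavy}
Let $p\ge2$. If $K_1$ is stabilizing, $\E\|w_0\|^p<\infty$ and~\eqref{eq:range} holds, then Algorithm~\ref{alg:main} satisfies $|J-J^{K_1}|=o(M^{2-p})$. Conversely, if $K_1=K^*\ne K_0$, there are a noise law with $\E\|w_0\|^p<\infty$ and a number $b>0$ such that $J_M^*-J^*\ge bM^{2-p}/\log^2M$ for all large $M$.
\end{corollary}

\begin{proof}
Minkowski's inequality gives $\E\|X\|^p<\infty$. If $Z\ge0$, $\E Z^p<\infty$ and $q\le p$, then
\[
\E(Z-M)_+^q\le M^{q-p}\E[Z^p\one_{\{Z>M\}}]=o(M^{q-p}).
\]
Thus $\Psi_q=o(M^{q-p})$ for $q=1,2$, and $\Phi(M)=o(M^{2-p})$. Apply Theorem~\ref{thm:gap} with $L=M$.

For the converse, take $w_0$ rotationally symmetric with $\PP(\|w_0\|>a)=a^{-p}/\log^2a$ for large $a$. Its $p$th moment is finite. Lemma~\ref{lem:basic} gives $\Psi_2\ge M^2\PP(\|\Delta w_0\|\ge2M)$, which is of order $M^{2-p}/\log^2M$ because $\Delta\ne0$. Apply Theorem~\ref{thm:lower}.
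\end{proof}

\section{Exact Asymptotics for Gaussian Noise}\label{sec:gauss}

In this section $w_k\sim\mathcal N(0,W)$ and $\Delta\ne0$. Write the eigenvalues of the covariance of $Y=\Delta X$ as
\[
\sigma^2=\lambda_1=\dots=\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_m\ge0 .
\]
Zolotarev's theorem~\cite{Zolotarev} states that
\begin{equation}
\mathcal E(M):=\PP(\|Y\|>M)\sim\kappa\Big(\frac M\sigma\Big)^{r-2}e^{-M^2/(2\sigma^2)},\qquad
\kappa=\frac{2^{1-r/2}}{\Gamma(r/2)}\prod_{i>r}\Big(1-\frac{\lambda_i}{\sigma^2}\Big)^{-1/2}. \label{eq:zol}
\end{equation}
In $\Psi_q=\int_0^\infty qa^{q-1}\mathcal E(M+a)\,da$, substitute $a=b\sigma^2/M$. By~\eqref{eq:zol}, the ratio $\mathcal E(M+a)/\mathcal E(M)$ tends to $e^{-b}$, and for large $M$ it is at most $2(1+b)^re^{-b}$. Dominated convergence gives
\begin{equation}
\Psi_q(M)\sim q!\,(\sigma^2/M)^q\,\mathcal E(M),\qquad q=1,2,4. \label{eq:psi}
\end{equation}

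Let $f(y)=\min_{\|z\|\le M}\|z-y\|_S$, so that $f(y_k)^2$ is the least value of $\|v_k\|_S^2$ permitted by~\eqref{eq:safe}. The function $f$ is convex and $\|S\|^{1/2}$-Lipschitz, and it vanishes for $\|y\|\le M$. Let $\theta$ be uniform on the unit sphere of the eigenspace of $\sigma^2$, and put
\[
\gamma=\E\,(\theta^TS^{-1}\theta)^{-1}.
\]
The second part of the next lemma says that almost every overshoot needs a large last disturbance, which no causal controller can anticipate.

\begin{lemma}\label{lem:gauss}
In the setting of this section, the following hold.
\begin{enumerate}
\item $\E f(Y)^2\sim\gamma\Psi_2(M)$.
\item There are $\eta>0$ and events $\mathcal U_k,\mathcal W_k$ such that $\{\|\check y_k\|>M-1\}\subseteq\mathcal U_k\cup\mathcal W_k$ and $\PP(\mathcal U_k)=o(\Psi_2)$, and such that for large $M$ every $M$-safe controller satisfies
\begin{equation}
\av{\|e\|^2\one_{\mathcal W}}\le Ce^{-\eta M^2}\av{\|v\|^2}. \label{eq:fresh}
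\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:gauss}
Let the noise be Gaussian and let $K_1=K^*\ne K_0$. Then
\begin{equation}
J_M^*-J^*\sim2\gamma\kappa\sigma^2\Big(\frac M\sigma\Big)^{r-4}e^{-M^2/(2\sigma^2)} . \label{eq:exact}
\end{equation}
Under~\eqref{eq:range}, Algorithm~\ref{alg:main} satisfies $J-J^*\le(\nu+o(1))(J_M^*-J^*)$, where $\nu$ is the condition number of $H^{-1/2}SH^{-1/2}$. In particular $\nu=1$ if $m=1$, or if $H$ is a multiple of $S$.
\end{theorem}

\begin{proof}
By~\eqref{eq:zol} and~\eqref{eq:psi}, the right side of~\eqref{eq:exact} is asymptotic to $\gamma\Psi_2$, and $\Psi_4=O(M^{-2}\Psi_2)$.

\emph{a) Lower bound.} Take any $M$-safe controller, so that $f(y_k)\le\|v_k\|_S$. If $f(\check y_k)>0$, then $\mathcal U_k$ or $\mathcal W_k$ occurs. Hence
\[
f(\check y_k)\le\|v_k\|_S+C\|e_k\|\one_{\mathcal W_k}+C\delta_k\one_{\mathcal U_k}.
\]
The last term has mean square at most $C\sqrt{\Psi_4\PP(\mathcal U_k)}=o(\Psi_2)$. Minkowski's inequality and~\eqref{eq:fresh} give
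\[
\av{f(\check y)^2}^{1/2}\le(1+o(1))\av{\|v\|_S^2}^{1/2}+o(\Psi_2^{1/2}),
\]
uniformly in $T$ and in the controller. Let $T\to\infty$. Lemmas~\ref{lem:basic} and~\ref{lem:gauss} yield $J_M^*-J^*\ge(1-o(1))\gamma\Psi_2$.

\emph{b) Fallback steps of Algorithm~\ref{alg:main}.} Since $\av{\one^{\rm f}}\le t\av{\tau}$, the Cauchy--Schwarz inequality, \eqref{eq:moment4} and $t\le M/\omega$ give
\[
\av{\|v\|_S^2\one^{\rm f}}\le C\big(t\av{\tau}\av{\|v\|^4}\big)^{1/2}\le Ct^{3/2}M^{-2}\Psi_4=o(\Psi_2).
\]

\emph{c) Normal steps of Algorithm~\ref{alg:main}.} Here $v_k=\Pi(y_k)-y_k$. As $bH\preceq S\preceq\nu bH$ for some $b>0$, the definition of $\Pi$ implies $\|v_k\|_S^2\le\nu f(y_k)^2$. At every step,
\begin{equation}
f(y_k)\le f(\check y_k)+C\big(\|\Delta e_k\|^2+\|e_k\|\one_{\mathcal W_k}+\one_{\mathcal U_k}\big). \label{eq:fupper}
\end{equation}
Indeed, $f(y_k)\le f(\check y_k)+C\|\Delta e_k\|$, which gives~\eqref{eq:fupper} when $\|\Delta e_k\|>1$. If $\|\Delta e_k\|\le1$ and $f(y_k)>0$, then $\|\check y_k\|>M-1$. So $\mathcal U_k$ or $\mathcal W_k$ occurs, and~\eqref{eq:fupper} follows again.

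By Lemma~\ref{lem:basic}, Theorem~\ref{thm:moment} and Lemma~\ref{lem:gauss}, the three terms in parentheses have averaged mean squares $O(t\Psi_4)$, $O(e^{-\eta M^2}\Psi_2)$ and $o(\Psi_2)$. Each is $o(\Psi_2)$. Since $\av{f(\check y)^2}\le\E f(Y)^2$, we get $\av{f(y)^2}\le(1+o(1))\gamma\Psi_2$.

Parts b) and c) and~\eqref{eq:identity} show that $J-J^*\le(\nu+o(1))\gamma\Psi_2$. With $H=S$ and $t=\lceil\sqrt M\rceil$ this matches part a), which proves both claims.
\end{proof}

For a single input, Algorithm~\ref{alg:main} thus uses no model and still attains the asymptotically least loss, $2\sqrt{2/\pi}\,S\sigma^5M^{-3}e^{-M^2/(2\sigma^2)}$. The same exponent is available for every stabilizing gain.

\begin{corollary}\label{cor:gauss}
If the noise is Gaussian, $K_1\ne K_0$ is stabilizing and~\eqref{eq:range} holds, then Algorithm~\ref{alg:main} satisfies $|J-J^{K_1}|=O(M^{r-2}e^{-M^2/(2\sigma^2)})$.
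\end{corollary}

\begin{proof}
Since $X$ is Gaussian, $\Phi(bM)=O(\Psi_2(M))$ for a large enough fixed $b$. Use Theorem~\ref{thm:gap} with $L=bM$, and then~\eqref{eq:psi}.
\end{proof}

\begin{remark}
The exponent in~\cite[Corollary~7]{LM} is $c=(1-\rho^{1/4})^2/(16D)$, where $D=\|\tilde W\|\|P\|\|P^{-1}\|\|\Delta\|^2$, $\tilde W\succeq W$, and $A_1^TPA_1\prec\rho P$ with $0<\rho<1$. Since $\sigma^2\le\|\Delta\|^2\|W\|\sum_j\|A_1^j\|^2\le D/(1-\rho)$, we have
\[
\frac1{2\sigma^2}\ge\frac{8(1-\rho)}{(1-\rho^{1/4})^2}\,c>8c .
\]
\end{remark}

\section{Comparison With Hard Switching}\label{sec:hard}

Call an $M$-safe controller a \emph{hard switch} if $u_k\in\{K_0x_k,K_1x_k\}$ for all $k$. It may use any amount of memory and may know the plant. The next theorem, proved in Appendix~\ref{app:hard}, shows how much of the improvement over~\cite{LM} comes from the analysis and how much requires clipping.

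\begin{theorem}\label{thm:hard}
Let $K_1\ne K_0$ be stabilizing.
\begin{enumerate}
\item Suppose~\eqref{eq:range} holds with a large enough structural $t_0$. Then the threshold rule satisfies $|J-J^{K_1}|=o(M^{2-p})$ if $\E\|w_0\|^p<\infty$ with $p\ge2$, and $|J-J^{K_1}|=O(M^re^{-M^2/(2\sigma^2)})$ if the noise is Gaussian.
\item If the noise is Gaussian and $K_1=K^*$, there is $b>0$ such that, for all large $M$, every hard switch satisfies $J-J^*\ge bM^re^{-M^2/(2\sigma^2)}$.
\end{enumerate}
\end{theorem}

In the setting of part 2), the threshold rule is thus order-optimal among hard switches, but its loss exceeds~\eqref{eq:exact} by a factor of order $M^4$. The reason is that a typical Gaussian overshoot has size of order $1/M$, while a hard switch answers it with an intervention of size $M$.

\section{Conclusion}\label{sec:conclusion}

For an optimal primary gain and a threshold large relative to the noise level, the loss forced by~\eqref{eq:safe} equals the mean squared overshoot of the unconstrained input, up to factors independent of the noise law. A model-free rule that clips first and switches later attains it. For Gaussian noise we also identified the leading constant.

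Our optimality statements concern the class of $M$-safe controllers. For $K_1\ne K^*$ they concern the intervention, and for the cost we give upper bounds only. We have not optimized the structural constants, and $t_0$ may exceed the dwell time required in~\cite{LM}. Output feedback, and a model-free way to attain the Gaussian constant with several inputs, are left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
1) The vector $\check x_k$ has the law of $\sum_{j=0}^{k-1}A_1^jw_j=\E[X\mid w_0,\dots,w_{k-1}]$, and $A_1^kw_0$ has the law of $\E[X\mid w_k]$. Jensen's inequality gives both bounds. The partial sums converge to $X$ almost surely, so Fatou's lemma gives the limit.

2) We have $e_0=0$ and $e_{k+1}=A_1e_k+Bv_k$. Minkowski's inequality gives $\av{\|e\|^q}^{1/q}\le\sum_j\|A_1^jB\|\,\av{\|v\|^q}^{1/q}$. Next, substitute $u_k=K_1x_k+v_k$ and $x_{k+1}=A_1x_k+Bv_k+w_k$, and use the equation for $P_1$, to obtain
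\[
\E\big[\|x_k\|_Q^2+\|u_k\|_R^2+\|x_{k+1}\|_{P_1}^2-\|x_k\|_{P_1}^2\big]=\tr(WP_1)+\E\big[\|v_k\|_S^2+2v_k^TGx_k\big].
\]
Average over $0\le k<T$. The boundary term $\E\|x_T\|_{P_1}^2/T$ tends to zero by Theorem~\ref{thm:safe}, which proves~\eqref{eq:identity}.

3) We have $\|x_k\|\le\|e_k\|+L+(\|\check x_k\|-L)_+$. The Cauchy--Schwarz inequality and parts 1) and 2) give
\[
\av{\|v\|\|x\|}\le CE_2+LE_1+\sqrt{E_2\Phi(L)} .
\]
Insert this in~\eqref{eq:identity}.
\end{proof}

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

\subsection{Supporting lemmas}

The lemmas of this subsection apply both to Algorithm~\ref{alg:main} and to the threshold rule. Throughout, $q\in\{1,2\}$, or $q=4$ and the noise is Gaussian. In each case $\E\|w_0\|^q\le3\omega^q$ and $\Psi_q<\infty$.

A \emph{test step} is a normal step or a trigger. Negative times count as normal steps. Let $d_k=(\|y_k\|-M)_+$ at test steps, and $d_k=0$ otherwise. By~\eqref{eq:proj},
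\begin{equation}
\|v_k\|\le Cd_k\ \text{ at normal steps},\qquad v_k=-y_k\ \text{ at fallback steps}. \label{eq:v}
\end{equation}

Since $\Psi_q$ does not see the part of the state that is unobservable through $\Delta$, we work with the seminorm
\[
|x|=\max_{0\le j<n}\|\Delta A_1^jx\|,\qquad\text{for which}\quad\|\Delta x\|\le|x|\le C\|x\| .
\]
Its kernel is $A_1$-invariant by the Cayley--Hamilton theorem, and $A_0=A_1-B\Delta$ agrees with $A_1$ there. Hence $A_0$ and $A_1$ induce maps of spectral radius less than one on the quotient by the kernel, where $|\cdot|$ is a norm. So there is a structural $\varrho\in(0,1)$ with
\begin{equation}
|A_i^jx|\le C\varrho^j|x|,\qquad i=0,1,\quad j\ge0 . \label{eq:decay}
\end{equation}

\begin{lemma}\label{lem:envelope}
There are random variables $h_k\ge0$ such that $|x_k|\le CM+h_k$ and $\E h_k^q\le C\Psi_q$. Consequently,
\begin{equation}
\av{|x|^q\tau}\le C\big(M^q\av{\tau}+\Psi_q\big). \label{eq:attrigger}
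\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:superpose} and~\eqref{eq:decay}, the first inequality holds with $h_k=C\sum_{j<k}\varrho^{k-1-j}(|w_j|-M)_+$. Lemma~\ref{lem:basic} gives
\[
\E(|w_0|-M)_+^q\le\sum_{j=0}^{n-1}\E(\|\Delta A_1^jw_0\|-M)_+^q\le n\Psi_q .
\]
Minkowski's inequality then bounds $\E h_k^q$. Finally, $|x_k|^q\tau_k\le C(M^q\tau_k+h_k^q)$.
\end{proof}

\begin{lemma}\label{lem:quiet}
There are a structural integer $N\ge n$ and a structural $\varepsilon\in(0,1]$ with the following property. Suppose $t\ge2N$, the steps $k-N,\dots,k-1$ are normal, and $\|w_j\|\le\varepsilon M$ at each of them. Then $\|y_k\|\le M/2$.
\end{lemma}

\begin{proof}
Consider any $N\ge n$ and $\varepsilon\le1$, and relabel time so that $k=N$. The constants $C_1,C_2$ below are structural and do not depend on $N$ or $\varepsilon$.

Under Algorithm~\ref{alg:main}, step $N-1$ is not a trigger, so $(1-1/t)^{N-1}\sum_{j=0}^{N-1}d_j^2<M^2$. Bernoulli's inequality gives $(1-1/t)^{N-1}\ge1/2$, and therefore
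\begin{equation}
\sum_{j=0}^{N-1}d_j^2\le2M^2 . \label{eq:energy}
\end{equation}
Under the threshold rule these $d_j$ vanish, so~\eqref{eq:energy} holds as well. In particular, $\|y_j\|\le3M$ and $\|v_j\|\le CM$ for $0\le j<N$. The identities
\[
\Delta A_1^jx_0=y_j-\sum_{i=0}^{j-1}\Delta A_1^{j-1-i}(Bv_i+w_i),\qquad0\le j<n,
\]
then show that $|x_0|\le CM$.

Define the seminorm $V(x)=\sup_{j\ge0}\varrho^{-j}|A_1^jx|$. It satisfies $|x|\le V(x)\le C|x|$ and $V(A_1x)\le\varrho V(x)$. Writing $V_j=V(x_j)$ and using~\eqref{eq:v}, we get $V_0\le C_1M$ and $V_{j+1}\le\varrho V_j+C_2d_j+C_2\varepsilon M$. Fix $\varepsilon$ with $C_2\varepsilon\le(1-\varrho)/4$, so that
\begin{equation}
V_{j+1}\le\varrho V_j+C_2d_j+(1-\varrho)M/4,\qquad 0\le j<N. \label{eq:V}
\end{equation}
By~\eqref{eq:energy}, $\sum_{j=0}^{N-1}d_j\le\sqrt{2N}M$. Summing~\eqref{eq:V} therefore gives
\[
\frac1N\sum_{j=0}^{N-1}V_j\le\frac{C_1+C_2\sqrt{2N}}{(1-\varrho)N}M+\frac M4 .
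\]
Fix $N$ so large that the right side is at most $M/2$. Then $V_j\le M/2$ for some $0\le j<N$. At such a step $d_j=0$, so~\eqref{eq:V} gives $V_{j+1}\le M/2$. By induction, $\|y_N\|\le V_N\le M/2$.
\end{proof}

Fix these $N$ and $\varepsilon$, and assume from here on that $2N\le t\le M/\omega$. The event
\[
\mathcal L_k=\{\|w_j\|>\varepsilon M\text{ for some }k-N\le j<k\}
\]
is independent of $e_{k-N}$. By Chebyshev's inequality,
\begin{equation}
\ell:=\sup_k\PP(\mathcal L_k)\le\frac{N\omega^2}{\varepsilon^2M^2}\le Ct^{-2}. \label{eq:ell}
\end{equation}
Call a test step $k$ \emph{settled} if the steps $k-N,\dots,k-1$ are all normal, and \emph{recent} otherwise. Let $\one^{\rm s}_k$ and $\one^{\rm r}_k$ be the corresponding indicators.

\begin{lemma}\label{lem:fallback}
If $2N\le t\le M/\omega$, then
\begin{align}
\av{\|v\|^q\one^{\rm f}}&\le C\big(M^q\av{\tau}+\Psi_q\big), \label{eq:fb}\\
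\av{|x|^q\one^{\rm r}}&\le C\big(t^{-q}M^q\av{\tau}+\Psi_q\big). \label{eq:recent}
\end{align}
\end{lemma}

\begin{proof}
If $i$ is a trigger and $0\le l\le t$, then $x_{i+l}=A_0^lx_i+\sum_{j=0}^{l-1}A_0^{l-1-j}w_{i+j}$. Both $\tau_i$ and $x_i$ are $\mathcal F_i$-measurable, so they are independent of these disturbances. By~\eqref{eq:decay} and Minkowski's inequality,
\begin{equation}
\E[\tau_i|x_{i+l}|^q]\le C\,\E\big[\tau_i(\varrho^{ql}|x_i|^q+\omega^q)\big]. \label{eq:episode}
\end{equation}
At fallback steps $\|v_k\|\le|x_k|$. Summing~\eqref{eq:episode} over $0\le l<t$ and $0\le i<T$ gives
\[
\av{\|v\|^q\one^{\rm f}}\le C\big(\av{|x|^q\tau}+t\omega^q\av{\tau}\big).
\]
Now~\eqref{eq:fb} follows from~\eqref{eq:attrigger} and $\omega\le M/t$.

A recent step has the form $k=i+t+l$, where $i$ is a trigger, $0\le l<N$, and the steps $i+t,\dots,k-1$ are normal. At a normal step $d_j\le|x_j|$, so~\eqref{eq:v} gives $|x_{j+1}|\le C(|x_j|+\|w_j\|)$. As $N$ is structural,
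\[
\sum_{k=0}^{T-1}|x_k|^q\one^{\rm r}_k\le C\sum_{i=0}^{T-1}\tau_i\Big(|x_{i+t}|^q+\sum_{l=0}^{N-1}\|w_{i+t+l}\|^q\Big).
\]
Taking expectations and using~\eqref{eq:episode} with $l=t$, we obtain
\[
\av{|x|^q\one^{\rm r}}\le C\big(\varrho^{qt}\av{|x|^q\tau}+\omega^q\av{\tau}\big).
\]
This implies~\eqref{eq:recent}, by~\eqref{eq:attrigger}, $\varrho^t\le C/t$ and $\omega\le M/t$.
\end{proof}

\begin{lemma}\label{lem:settled}
If $2N\le t\le M/\omega$, then $\av{d^q\one^{\rm s}}\le C\big(t^{-2}\av{\|v\|^q}+\Psi_q\big)$.
\end{lemma}

\begin{proof}
At every step $d_j\le\delta_j+\|\Delta e_j\|$. At a normal step, \eqref{eq:v} and $e_{j+1}=A_1e_j+Bv_j$ therefore give $\|e_{j+1}\|\le C(\|e_j\|+\delta_j)$. Iterate this over the $N$ steps before a settled step $k$. By Lemma~\ref{lem:quiet}, $d_k=0$ at such a step unless $\mathcal L_k$ occurs. Hence
\[
d_k\one^{\rm s}_k\le C\|e_{k-N}\|\one_{\mathcal L_k}+C\sum_{j=k-N}^k\delta_j .
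\]
Raise this to the power $q$ and average. Independence of $e_{k-N}$ and $\mathcal L_k$ bounds the result by $C(\ell\av{\|e\|^q}+\av{\delta^q})$. The claim follows from~\eqref{eq:ell} and Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

\begin{proof}
Put $\mu_1=\mu_2=1$ and $\mu_4=t$. For a trigger $i$, let $I_i$ be the set of test steps after the previous trigger (or from time $0$, if there is none), up to and including $i$. These sets are disjoint intervals, and the trigger condition reads
\[
M^2\le\sum_{j\in I_i}(1-1/t)^{i-j}d_j^2 .
\]
It implies $M^q\le\mu_q\sum_{j\in I_i}d_j^q$. For $q=2$ this is immediate, for $q=1$ it follows from $\sum d_j^2\le(\sum d_j)^2$, and for $q=4$ from the Cauchy--Schwarz inequality. Summing over the triggers before time $T$ gives
\begin{equation}
M^q\av{\tau}\le\mu_q\av{d^q}. \label{eq:charge}
\end{equation}
Together with~\eqref{eq:v} and~\eqref{eq:fb}, this yields
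\begin{equation}
\av{\|v\|^q}\le C\big(\mu_q\av{d^q}+\Psi_q\big). \label{eq:vd}
\end{equation}

Every test step is settled or recent, and $d_k\le|x_k|$. Lemma~\ref{lem:settled} and~\eqref{eq:recent}, followed by~\eqref{eq:charge} and~\eqref{eq:vd}, give
\[
\av{d^q}\le C\Psi_q+C\mu_q(t^{-2}+t^{-q})\av{d^q}\le C\Psi_q+\frac{C_3}{t}\av{d^q}
\]
for a structural $C_3$. The quantity $\av{d^q}$ is finite by Lemma~\ref{lem:envelope}. For $t\ge t_0:=\max\{2N,2C_3\}$ we conclude that $\av{d^q}\le C\Psi_q$. Substituting this in~\eqref{eq:charge} and~\eqref{eq:vd} proves~\eqref{eq:moment} and~\eqref{eq:moment4}.
\end{proof}

\section{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
1) For a unit vector $\hat y$, let $\phi(\hat y)=(\hat y^TS^{-1}\hat y)^{-1}$. This function is bounded and Lipschitz on the sphere. Fix $\epsilon\in(0,1)$, and let $y=(M+d)\hat y$ with $0<d\le1$. We claim that, for all large $M$ and uniformly in $d$ and $\hat y$,
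\begin{equation}
d^2\phi(\hat y)\le f(y)^2\le(1+\epsilon)^2d^2\phi(\hat y). \label{eq:local}
\end{equation}
If $\|z\|\le M$, then $d\le\hat y^T(y-z)\le\phi(\hat y)^{-1/2}\|y-z\|_S$, which gives the left inequality. For the right one, take $z=y-(1+\epsilon)d\,\phi(\hat y)S^{-1}\hat y$. Its component along $\hat y$ is $M-\epsilon d$, and its orthogonal component has norm at most $Cd$. So $\|z\|^2\le M^2-2\epsilon Md+Cd^2\le M^2$ for large $M$, while $\|y-z\|_S^2=(1+\epsilon)^2d^2\phi(\hat y)$.

Write $Y=Y'+Y''$, where $Y'$ is the orthogonal projection of $Y$ on the eigenspace of $\sigma^2$. We may take $\theta=Y'/\|Y'\|$. It is independent of $(\|Y'\|,Y'')$, and hence of $\delta=(\|Y\|-M)_+$. Thus $\E[\delta^2\phi(\theta)]=\gamma\Psi_2$. Both $f(Y)^2$ and $\delta^2\phi(\theta)$ are at most $C\delta^2$. We compare them on three events that cover $\{\delta>0\}$.
\begin{itemize}
\item On $\{\delta>1\}$, each contributes at most $C\Psi_4=o(\Psi_2)$.
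\item On $\{0<\delta\le1,\ \|Y''\|>\epsilon M\}$, each contributes $o(\Psi_2)$. Indeed, because of the gap below $\sigma^2$ there is $b>0$ such that $\E\exp(a\|Y\|^2+b\|Y''\|^2)<\infty$ for all $0<a<1/(2\sigma^2)$. The event then has probability $O(e^{-(a+b\epsilon^2)M^2})$, and we can choose $a$ with $a+b\epsilon^2>1/(2\sigma^2)$.
\item On $\{0<\delta\le1,\ \|Y''\|\le\epsilon M\}$, the unit vectors $Y/\|Y\|$ and $\theta$ differ by at most $2\epsilon$. So $|f(Y)^2-\delta^2\phi(\theta)|\le C\epsilon\delta^2$ by~\eqref{eq:local}.
\end{itemize}
Hence $|\E f(Y)^2-\gamma\Psi_2|\le(C\epsilon+o(1))\Psi_2$, and $\epsilon$ is arbitrary.

2) Let $\Sigma$ be the covariance of $X$. Since $W\succ0$, there is $\alpha\in(0,1)$ with $A_1\Sigma A_1^T=\Sigma-W\preceq\alpha^2\Sigma$. Choose $\beta\in(\alpha,1)$ and set
\[
\mathcal U_k=\{\|\Delta A_1\check x_{k-1}\|>\beta M\},\qquad\mathcal W_k=\{\|\Delta w_{k-1}\|>(1-\beta)M-1\}.
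\]
The inclusion follows from $\check y_k=\Delta A_1\check x_{k-1}+\Delta w_{k-1}$.

A centered Gaussian vector $Z\in\mathbb R^m$ with covariance at most $\lambda I$ satisfies $\PP(\|Z\|>a)\le(1-2b\lambda)^{-m/2}e^{-ba^2}$ for $a\ge0$ and $0<b<1/(2\lambda)$. For $Z=\Delta A_1\check x_{k-1}$ we may take $\lambda=\alpha^2\sigma^2$, and then choose $b$ with $b\beta^2>1/(2\sigma^2)$. This gives $\PP(\mathcal U_k)=o(\Psi_2)$ uniformly in $k$. The same tail bound gives $\PP(\mathcal W_k)\le e^{-\eta M^2}$ for some $\eta>0$ and all large $M$. Finally, $e_k$ is a function of $v_0,\dots,v_{k-1}$, so it is independent of $w_{k-1}$. Thus $\av{\|e\|^2\one_{\mathcal W}}\le e^{-\eta M^2}\av{\|e\|^2}$, and Lemma~\ref{lem:basic} gives~\eqref{eq:fresh}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
1) We use the notation of Appendix~\ref{app:moment}. Under the threshold rule $v_k=0$ at normal steps, so~\eqref{eq:fb} gives
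\begin{equation}
\av{\|v\|^q}\le C\big(M^q\av{\tau}+\Psi_q\big),\qquad q=1,2. \label{eq:hardv}
\end{equation}
Let $0<a\le M/4$. At a settled trigger $k$ we have $e_k=A_1^Ne_{k-N}$, and $\mathcal L_k$ occurs by Lemma~\ref{lem:quiet}. Moreover, $\|\check y_k\|\ge M-a$ or $\|\Delta e_k\|\ge a$. At a recent trigger, $|x_k|\ge M$. Hence
\[
\tau_k\le a^{-2}(\|\check y_k\|-M+2a)_+^2+Ca^{-2}\|e_{k-N}\|^2\one_{\mathcal L_k}+M^{-2}|x_k|^2\one^{\rm r}_k .
\]
Put $\zeta=\ell M^2/a^2$. Averaging, and using Lemma~\ref{lem:basic}, \eqref{eq:hardv} and~\eqref{eq:recent}, we get
\[
\av{\tau}\le a^{-2}\Psi_2(M-2a)+C_4(\zeta+t^{-2})\av{\tau}+C(1+\zeta)M^{-2}\Psi_2(M)
\]
with a structural $C_4\ge1$. Since $\Psi_2$ is nonincreasing,
\begin{equation}
C_4(\zeta+t^{-2})\le\tfrac12\quad\Longrightarrow\quad\av{\tau}\le Ca^{-2}\Psi_2(M-2a). \label{eq:hardrate}
\end{equation}

For noise with $p$ moments, take $a=M/4$. Then $\zeta\le Ct^{-2}$ by~\eqref{eq:ell}, so the premise of~\eqref{eq:hardrate} holds once $t_0$ is large. The estimates in the proof of Corollary~\ref{cor:heavy} give $\av{\tau}=o(M^{-p})$, and then $\av{\|v\|^q}=o(M^{q-p})$. Apply~\eqref{eq:transfer} with $L=M$.

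For Gaussian noise, take $a=1/M$. Then $\zeta\le NM^4\PP(\|w_0\|>\varepsilon M)\to0$, so the premise holds for large $M$ if $t_0^2\ge4C_4$. By~\eqref{eq:zol} and~\eqref{eq:psi}, $\av{\tau}=O(M^2\Psi_2(M-2/M))=O(\mathcal E(M))$. Hence $\av{\|v\|^q}=O(M^q\mathcal E(M))$. Apply~\eqref{eq:transfer} with $L$ as in the proof of Corollary~\ref{cor:gauss} to obtain $|J-J^{K_1}|=O(M^2\mathcal E(M))$.

2) If $\|y_k\|>M$, a hard switch must apply $K_0x_k$, and then $\|v_k\|=\|y_k\|>M$. If $\|\check y_k\|>M+1/M$, then $\|y_k\|>M$ or $\|\Delta e_k\|>1/M$. With the events of Lemma~\ref{lem:gauss}, this gives
\[
\one_{\{\|\check y_k\|>M+1/M\}}\le M^{-2}\|v_k\|^2+M^2\|\Delta e_k\|^2\one_{\mathcal W_k}+\one_{\mathcal U_k}.
\]
Average and let $T\to\infty$. Since $\check y_k$ converges in law to $Y$, \eqref{eq:fresh} and~\eqref{eq:identity} yield
\[
\mathcal E(M+1/M)\le C\big(M^{-2}+M^2e^{-\eta M^2}\big)(J-J^*)+o(\mathcal E(M)).
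\]
By~\eqref{eq:zol}, $\mathcal E(M+1/M)\sim e^{-1/\sigma^2}\mathcal E(M)$. So for all large $M$, the loss $J-J^*$ is at least a positive constant times $M^2\mathcal E(M)$, uniformly over hard switches.
\end{proof}

\end{document}
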